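# A Phase Transition for Position Bias in Infinitely Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention rollout predicts that a deep causal Transformer concentrates all influence on its first token, unless the attention mixing weights are summable over depth. We show that this criterion does not govern the actual gradients. We study the full pre-norm architecture, with softmax attention, RoPE or ALiBi, RMSNorm and MLP blocks, at Gaussian initialization and infinite width. For long contexts of equicorrelated tokens, we compute the gradient influence profile exactly at every depth. At infinite depth, we find a sharp transition controlled by one explicit number $\theta$, which compares the attention gain with the variation of the MLP Jacobian across tokens. If $\theta\ge1$, influence collapses onto the start of the context. If $\theta<1$, it converges to an explicit density of full support with primacy exponent $\theta$. With ALiBi this limit is U-shaped, and for a common slope it is strictly log-convex. Rollout collapses in both phases. ReLU networks always collapse, whereas SwiGLU networks do not when the attention-to-MLP variance ratio is below $0.61$. Both behaviors also occur at fixed context length.

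## 1 Introduction

Language models use the beginning and the end of a context more than its middle [13]. Wu et al. [16] traced the preference for early tokens to causal masking and proved that attention-only rollout collapses onto the first token as depth grows. Deep models do not show this collapse, and they left the discrepancy open.

Herasimchyk et al. [9] added the residual path, replacing the attention matrix $A^{(t)}$ of layer $t$ by $(1-\lambda_t)I+\lambda_tA^{(t)}$. Their rollout fits measured gradient influence well. Under boundedness assumptions, it collapses exactly when $\sum_t\lambda_t=\infty$.

Three questions remain. What is the gradient influence of the network itself, including the components that rollout omits? Can it avoid collapse when the mixing weights are not summable? Can a broad U-shape survive at infinite depth?

We answer all three at initialization. The deciding component is the MLP, although it moves no information between tokens. A squared gradient is a sum over *pairs* of attention paths. The MLP amplifies a pair more strongly when both paths sit at the same token. Between its first and last attention step, a typical pair is separated and loses this advantage at every layer. This penalty can keep the effective number of attention steps bounded at every depth.

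Our contributions are as follows:

- **Exact influence at finite depth.** We derive the long-context gradient profile of the full architecture, including the query and key pathways. It is U-shaped at every depth $T\ge2$ (Theorem 4.1, Corollary 4.2).
- **A sharp infinite-depth transition.** Influence collapses if and only if $\theta\ge1$. The threshold does not depend on the positional encoding or on the scale of the attention logits (Theorem 5.1).
- **An infinite-depth U-shape.** Below the threshold we identify the limiting profile. For a common ALiBi slope it has a closed form and a single valley (Theorem 5.2).
- **Non-collapse without summability.** The mixing weights of these networks are not summable and their rollout collapses (Proposition 5.4). Gated MLPs nevertheless prevent collapse of the gradients, even at fixed context length (Corollary 5.3, Theorem 5.5).

## 2 Related work

**Rollout and theoretical position bias.** Rollout is due to Abnar and Zuidema [1], and its infinite-depth behavior is analyzed in [16, 9]. Chowdhury [5] gives closed forms for uniform attention with constant residual mixing. That analysis omits MLP blocks because their Jacobians are block diagonal. These rollouts all collapse when the total mixing diverges.

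**Lost-in-the-Middle.** Huan and Yuan [11] give conditional shape results for adjoint sensitivities. Duerinckx, Geshkovski and Rossi [8] prove a U-shaped retrieval profile for attention dynamics on the circle, under a small-depth condition. We use their scaling of ALiBi slopes and their logarithmic change of variable. Their model has no MLP, and its Bessel profile varies with depth. Ours is a limit in depth.

**Signal propagation.** Our wide limit uses standard methods [15, 7, 10]. Forward correlation recursions like (2) appear in [6, 2]. Gradient covariances across tokens are tracked in [12, 2], and attention-versus-MLP thresholds for representation collapse appear in [6, 14]. These works do not resolve influence by position under a causal mask. The decorrelation of Jacobians at different inputs is the shattered-gradient effect of [3]. The Bessel function $I_0$ is familiar from second moments of exponentials of random matrices [4]. What is new here is the position-resolved law and its transition.

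## 3 Notation and problem setup

**Layers.** There are $n$ tokens and $T$ layers of width $d=Hd_h$, with $H$ heads. Write $\mathsf N(X)=\sqrt d\,X/\|X\|$. One layer maps $(X_i)$ to $(X_i^+)$ by

$$
Y_i=X_i+\sqrt a\,W_O\bigoplus_{h=1}^H\sum_{j\le i}A^h_{ij}W_V^h\mathsf N(X_j),\qquad
X_i^+=Y_i+\sqrt m\,W_3\,f\big(W_1\mathsf N(Y_i),W_2\mathsf N(Y_i)\big).
$$

Row $i$ of $A^h$ is the softmax over $j\le i$ of

$$
s^h_{ij}-\mu_h\frac{i-j}{n},\qquad s^h_{ij}=\frac{\beta}{\sqrt{d_h}}\big\langle U^iW_Q^h\mathsf N(X_i),\,U^jW_K^h\mathsf N(X_j)\big\rangle .
$$

All weights are independent centered Gaussians of variance $1/\text{fan-in}$, with fresh weights in each layer. The constants $a,m>0$ and $\beta\ge0$ are fixed. In the *wide limit*, $H$, $d_h$ and the MLP width tend to infinity.

**Positional encodings.** The matrix $U$ is block diagonal with $2\times2$ rotations. We assume $d_h^{-1}\operatorname{tr}U^k\to R(k)$, and $R(k)\to R_\infty\in[0,1]$ as $|k|\to\infty$. Without RoPE, $R\equiv1$. RoPE with base $b>1$ has $R(k)=\int_0^1\cos(kb^{-u})\,du$ and $R_\infty=0$. The slopes $\mu_h$ lie in $[0,\bar\mu]$, and their empirical law converges to $\nu$. Without ALiBi, $\nu=\delta_0$.

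**Activations.** The function $f$ acts coordinatewise. It is either $\varphi(z_1)$ or the gated form $\varphi(z_1)z_2$. Here $\varphi$ is continuous and piecewise $C^1$ with polynomially bounded derivative. Let $Z,Z'$ be standard Gaussian vectors in $\mathbb R^2$ with cross-covariance $cI$, and normalize $\mathbb Ef(Z)^2=1$. The Hermite expansion [7] gives

$$
\kappa(c):=\mathbb Ef(Z)f(Z')=\sum_{r\ge0}\kappa_rc^r,\qquad \kappa_r\ge0,\qquad
\kappa'(c)=\mathbb E\langle\nabla f(Z),\nabla f(Z')\rangle .
$$

Put $\chi=\kappa'(1)<\infty$. Then

$$
\chi-\kappa'(c)=\tfrac12\,\mathbb E\|\nabla f(Z)-\nabla f(Z')\|^2. \tag{1}
$$

**Inputs and influence.** The input embeddings are independent of the weights. We assume that $\langle X_i,X_k\rangle/d$ tends to $q_0>0$ for $i=k$ and to $q_0c_0$ for $i\ne k$, where $c_0\in[0,1)$.

The output distribution is $\operatorname{softmax}(W_{\rm out}\mathsf N(X_n^{(T)}))$, with Gaussian $W_{\rm out}$ and a fixed number, at least two, of output classes. As in [9], the influence $g_j$ is the norm of the gradient of the top output probability with respect to input embedding $j$.

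In the wide limit, $g_j/\sum_kg_k$ converges in probability to a deterministic profile $\pi_{n,T}(j)$ (Proposition A.1). This is our central object. We view it as a measure on $[0,1]$ by placing token $j$ at $j/n$.

**Bulk recursion.** Tokens far from the start have squared scale $q_t$ and pairwise correlation $c_t$ after layer $t$. Tildes denote the values between attention and MLP:

$$
\begin{aligned}
\tilde q_t&=q_{t-1}+ac_{t-1},&\tilde q_t\tilde c_t&=q_{t-1}c_{t-1}+ac_{t-1},\\
q_t&=\tilde q_t+m,& q_tc_t&=\tilde q_t\tilde c_t+m\kappa(\tilde c_t).
\end{aligned}\tag{2}
$$

## 4 Finite-depth influence: an exact formula

Three ingredients determine the profile.

**Masking and ALiBi transport influence.** For $0<x\le y\le1$, let

$$
\mathsf K_\mu(y,x)=\frac{\mu e^{\mu x}}{e^{\mu y}-1},\qquad \mathsf K_0(y,x)=\frac1y,
$$

and let $\mathsf K_\mu(y,x)=0$ for $x>y$. With independent $\mu_1,\dots,\mu_r\sim\nu$ and composition of integral kernels, define

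$$
\Psi_r(x)=\mathbb E\big[(\mathsf K_{\mu_1}\cdots\mathsf K_{\mu_r})(1,x)^2\big].
$$

**Content scores reweight the first step.** They enter only through

$$
\Gamma_1(c)=e^{\beta^2(1-R_\infty c)}\big(1+\beta^2(1-c)\big),\qquad
\Gamma_2(c)=e^{\beta^2R_\infty c(1-c)}\big(1+\beta^2R_\infty c(1-c)\big).
$$

Note that $\Gamma_1\ge\Gamma_2\ge1$ on $[0,1]$.

**MLP blocks discount multi-step paths.** Put

$$
h_t=\frac a{q_{t-1}},\qquad \rho_t=\frac{\tilde q_t+m\kappa'(\tilde c_t)}{\tilde q_t+m\chi}\in(0,1].
$$

The weights of $r$-step paths are

$$
w_1(T)=\sum_{t\le T}h_t\Gamma_1(c_{t-1}),\qquad
w_r(T)=\sum_{1\le t_1<\dots<t_r\le T}\Gamma_2(c_{t_1-1})\,h_{t_1}\cdots h_{t_r}\prod_{t_1\le t<t_r}\rho_t\quad(r\ge2). \tag{3}
$$

**Theorem 4.1 (Exact finite-depth profile).** *Fix $T$ and let $\Phi_T=\sum_{r=1}^Tw_r(T)\Psi_r$. If $n\to\infty$ and $j/n\to x\in(0,1)$, then*

$$
\frac{n\,\pi_{n,T}(j)}{\pi_{n,T}(n)}\longrightarrow\sqrt{\Phi_T(x)} .
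$$

*Moreover, $\pi_{n,T}$ converges weakly to the probability measure*

$$
\pi_T\ \propto\ \sqrt{\Phi_T(x)}\,dx+\delta_1 .
$$

**Corollary 4.2 (U-shape at every depth).** *For $T\ge2$, the density of $\pi_T$ diverges at $0$, and the last token carries an atom. If $\nu\neq\delta_0$, the density also has a positive left derivative at $1$, so its minimum is attained in the interior.*

## 5 Infinite-depth influence

The correlations $c_t$ converge to a limit $\bar c$, which Lemma A.4 identifies. Define $\theta\in(0,\infty]$ and $\omega\ge0$ by

$$
\theta^2=\frac{a}{m\,\big(\chi-\kappa'(\bar c)\big)},\qquad \omega=\frac{\Gamma_1(\bar c)}{\Gamma_2(\bar c)}-1 . \tag{4}
$$

By (1), the denominator of $\theta^2$ measures how much the MLP Jacobian differs between two tokens.

**Theorem 5.1 (Infinite-depth dichotomy).**

*(i) **$\theta<1$ implies no collapse.** As $T\to\infty$, $\pi_T$ converges in total variation to the probability measure $\pi_\infty$ with density proportional to $\sqrt\Phi$, where*

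$$
\Phi=\omega\Psi_1+\sum_{r\ge1}\theta^{2(r-1)}\Psi_r .
$$

*On $(0,1]$,*

$$
\sqrt{\Phi(x)}\asymp x^{-\theta}\big(1+\log(1/x)\big)^{-1/4}. \tag{5}
$$

*The atom at the last token has mass of order $(\log T)^{-1/2}$.*

*(ii) **$\theta\ge1$ implies collapse.** For every $\delta>0$, $\pi_T([\delta,1])\to0$.*

**Theorem 5.2 (Infinite-depth U-shape).** *Let $\theta<1$ and $\nu\ne\delta_0$. The density of $\pi_\infty$ diverges at $0$, has a positive left derivative at $1$, and attains its minimum in $(0,1)$. If $\nu=\delta_\mu$ with $\mu>0$, then*

$$
\frac{d\pi_\infty}{dx}\ \propto\ e^{\mu x}\sqrt{\omega+I_0\!\left(2\theta\log\frac{e^\mu-1}{e^{\mu x}-1}\right)} . \tag{6}
$$

*This density is strictly log-convex. It therefore decreases strictly to a unique interior minimum and then increases strictly.*

Without ALiBi, (6) holds with $\mu=0$ and the logarithm replaced by $\log(1/x)$. The density is then decreasing, and recency is carried by the slowly vanishing atom.

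**Corollary 5.3 (Critical attention-to-MLP ratio).** *Let $c_0>0$. There is $\epsilon_c\in[0,\infty)$, depending only on $f$, such that case (i) of Theorem 5.1 holds for $a/m<\epsilon_c$ and case (ii) holds for $a/m>\epsilon_c$. Moreover, $\epsilon_c>0$ if and only if $\chi>1$. In particular:*

| Activation | Critical ratio |
|---|---|
| ReLU | $\epsilon_c=0$ |
| GELU, SiLU | $\epsilon_c>0$ |
| SwiGLU, GeGLU, ReGLU | $\epsilon_c\ge\pi/(\pi+2)>0.61$ |
| Bilinear, $f=z_1z_2$ | $\epsilon_c=1$ |

**Example (SwiGLU).** Give every weight standard deviation $0.02$, and let $d_{\rm ff}$ be the MLP width. With $s^2=0.0004\,d$ and standard normal $Z$, the corresponding parameters are

$$
a=s^4,\qquad m=0.0004\,d_{\rm ff}\,s^2\,\mathbb E\,\mathrm{SiLU}(sZ)^2\ge 10^{-4}d_{\rm ff}\,s^4 .
$$

Thus $a/m\le10^4/d_{\rm ff}$. These parameters lie in the non-collapsing phase whenever $d_{\rm ff}\ge16400$.

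**Rollout does not detect the transition.** The norm-Shapley mixing weight of [9] is

$$
\lambda_t=\frac{\|Y\|_F+\|Y-X\|_F-\|X\|_F}{2\|Y\|_F},
$$

evaluated at layer $t$.

**Proposition 5.4 (Rollout collapses in both phases).** *Let $c_0>0$. There are $L,\eta>0$, independent of $n$ and $T$, such that in the wide limit $\lambda_t\ge1/(Lt)$ for all $t$. The last row of the rollout built from these weights and the head-averaged attention matrices is within normalized $1$-Wasserstein distance $LT^{-\eta}$ of the first token.*

**Fixed context length.** Theorem 5.1 takes the long-context limit first, whereas [16, 9] keep $n$ fixed. Both behaviors occur in that setting too.

**Theorem 5.5 (Infinite depth at fixed context length).**

*(i) Let $f$ be gated, with $\varphi$ not a polynomial and $\chi\ge2$. This includes SwiGLU, GeGLU and ReGLU. There is $a_0>0$, depending on the other parameters but not on $n$, such that for all $a\le a_0$ and $n\ge2$,*

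$$
\limsup_{T\to\infty}\pi_{n,T}(1)<1 .
$$

*(ii) Let $\chi\le1$ and $\kappa(c)\not\equiv c$. This includes ReLU. Then $\pi_{n,T}(1)\to1$ for all $a$, $m$ and $n$.*

## 6 Discussion and limitations

**Architectural scope.** All results concern Gaussian initialization and infinite width. We make no claim about trained weights or retrieval accuracy, and we report no experiments. The embeddings are equicorrelated, which excludes exactly repeated embeddings. Equations (1) and (4) suggest a quantity to measure in trained models: the attention gain divided by the variance of the MLP Jacobian across tokens.

**Order of limits.** The sharp threshold takes width, context length and depth to infinity in that order. The effective depth is $\sum_{t\le T}h_t\asymp\log T$, so Theorem 4.1 is the appropriate formula at moderate depth. At fixed $n$, Theorem 5.5 exhibits both behaviors but does not locate the boundary between them.

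**Positional encodings.** ALiBi slopes scale as $1/n$. For several distinct slopes we prove that the minimum is interior, but not that the valley is unique.

## 7 Conclusion

At initialization, summability of attention mixing is not what protects a deep causal Transformer from collapse. For long contexts, the outcome is decided by comparing the attention gain with the variation of the MLP Jacobian across tokens. When the latter is larger, position bias saturates with depth at an explicit profile, and ALiBi makes that profile U-shaped.

## Appendix overview

Appendix A.1 derives the wide limit. Appendices A.2 and A.3 prove the finite- and infinite-depth long-context results. Appendix A.4 treats rollout, and Appendix A.5 treats fixed context length. The letter $L$ denotes positive constants that may change from line to line.

## A Proofs of theoretical results

### A.1 The wide limit

We track a forward covariance $\Sigma$ and a tangent covariance $\Delta$, both $n\times n$. Write

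$$
C_{ik}=\frac{\Sigma_{ik}}{\sqrt{\Sigma_{ii}\Sigma_{kk}}},\qquad B_{ik}=\frac{\Delta_{ik}}{\sqrt{\Sigma_{ii}\Sigma_{kk}}},\qquad R^{ik}_{jl}=R(i-j-k+l).
$$

Let $s$ be a centered Gaussian array with $\mathbb Es_{ij}s_{kl}=\beta^2C_{ik}C_{jl}R^{ik}_{jl}$. Let $\mu\sim\nu$ be independent of $s$, and let $A$ be the causal softmax of $s_{ij}-\mu(i-j)/n$. Regarding its rows $A_i$ as vectors, define

$$
\begin{aligned}
V^{ik}_{jl}&=(e_j-A_i)^\top C(e_l-A_k),\\
M^{ik}_{jl}&=\mathbb E\big[A_{ij}A_{kl}\big(1+\beta^2R^{ik}_{jl}C_{ik}V^{ik}_{jl}\big)\big],\\
Q_{ik}&=\beta^2\sum_{j,l}R^{ik}_{jl}C_{jl}\,\mathbb E\big[A_{ij}A_{kl}V^{ik}_{jl}\big].
\end{aligned}
$$

Note that $|V^{ik}_{jl}|\le4$ and $|Q_{ik}|\le4\beta^2$. The attention update is

$$
\Sigma\leftarrow\Sigma+a\,\mathbb E[ACA^\top],\qquad
\Delta_{ik}\leftarrow\Delta_{ik}+a\sum_{j\le i,\,l\le k}M^{ik}_{jl}B_{jl}+aQ_{ik}B_{ik}. \tag{7}
$$

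The MLP update is

$$
\Sigma_{ik}\leftarrow\Sigma_{ik}+m\kappa(C_{ik}),\qquad \Delta_{ik}\leftarrow\Delta_{ik}+m\kappa'(C_{ik})B_{ik}. \tag{8}
$$

Start from the input covariance and $\Delta=e_pe_p^\top$. Denote the tangent covariance after $t$ layers by $\Delta^{(p)}(t)$.

The entries of $\Sigma$ are nonnegative and nondecreasing. After $t$ layers,

$$
q_0+mt\le\Sigma_{ii}\le q_0+(a+m)t. \tag{9}
$$

**Proposition A.1 (Wide limit).** *For fixed $n$ and $T$, the normalized gradient influence converges in probability to $\pi_{n,T}(p)\propto\big(\Delta^{(p)}_{nn}(T)\big)^{1/2}$.*

*Proof.* Perturb input $p$ in an independent direction $\xi\sim N(0,I_d)$, and denote directional derivatives by dots. We show by induction over sublayers that, in probability,

$$
\langle X_i,X_k\rangle/d\to\Sigma_{ik},\qquad\langle\dot X_i,\dot X_k\rangle/d\to\Delta_{ik},\qquad\langle X_i,\dot X_k\rangle/d\to0 .
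$$

This holds at the input. By the third limit, the radial projection in the derivative of $\mathsf N$ is negligible. After normalization, the three Gram matrices therefore tend to $C$, $B$ and $0$.

The weights of the next sublayer are independent of all these vectors. Its output matrix, $W_O$ or $W_3$, is also independent of the vectors it multiplies. By the law of large numbers, the joint Gram matrix of states and tangents increases by $a$ or $m$ times the normalized Gram matrix of those vectors, up to $o(1)$. It remains to compute the latter.

For the MLP, it is an average over conditionally independent hidden units. In the limit, the tangent preactivations are independent of the preactivations and have covariance $B$. This gives (8), with vanishing cross terms.

For attention, it is an average over conditionally independent heads with bounded second moments, so it concentrates about its mean. In one head, $(s,\dot s)$ is a normalized sum of $d_h/2$ independent centered terms with bounded moments. It converges to a Gaussian array in which $s$ has the stated covariance and $\dot s$ is independent of $s$, with

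$$
\mathbb E\dot s_{ij}\dot s_{kl}=\beta^2R^{ik}_{jl}\big(B_{ik}C_{jl}+C_{ik}B_{jl}\big).
$$

The values are independent of the scores. By uniform integrability, the three mean Gram matrices tend to

$$
\mathbb E[ACA^\top],\qquad\mathbb E[ABA^\top+\dot AC\dot A^\top],\qquad\mathbb E[AC\dot A^\top]=0 .
$$

Substituting $\dot A_i=\sum_jA_{ij}\dot s_{ij}(e_j-A_i)$ gives (7) and completes the induction.

Let $J_p$ be the Jacobian of $X_n^{(T)}$ with respect to input $p$. Let $\sigma_r$ be the eigenvalues of $J_p^\top J_p/d$, and put $\Delta_*=\Delta^{(p)}_{nn}(T)$. We have shown $\|J_p\xi\|^2/d\to\Delta_*$. Taking Laplace transforms conditionally on $J_p$ gives

$$
\sum_r\log(1+u\sigma_r)\to u\Delta_*\qquad(u=1,2).
$$

The function $2\log(1+\sigma)-\log(1+2\sigma)$ is strictly increasing and vanishes at $0$. Hence $\max_r\sigma_r\to0$, and then $\sum_r\sigma_r\to\Delta_*$.

Finally, let $\Pi$ be the projection orthogonal to $X_n^{(T)}$. The gradient defining $g_p$ is a $p$-independent multiple of $J_p^\top\Pi W_{\rm out}^\top\zeta$, where $\zeta\ne0$ depends only on the logits. Given the hidden layers, the logits are independent of $W_{\rm out}\Pi$. So, up to a common factor, $(g_p)_p$ has the law of $(\|J_p^\top\Pi\xi'\|/\sqrt d)_p$ for an independent standard Gaussian $\xi'$. The squares have conditional mean $\Delta_*+o(1)$ and conditional variance at most $2\sum_r\sigma_r^2\to0$. Since $\Delta^{(n)}_{nn}(T)\ge1$, we may normalize. ∎

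### A.2 Proofs of Section 4 (finite-depth case)

Call a family of correlation matrices, indexed by $n$, *$c$-regular* if $C_{jl}\to c$ as $\min(j,l)\to\infty$ with $j\ne l$, uniformly in $n$.

**Lemma A.2 (Attention statistics).**

*(a) For every $C$, we have $\mathbb EA_{ij}^2\le L/i^2$ and $|M^{ik}_{jl}|\le L/(ik)$, with $L=L(\beta,\bar\mu)$.*

*(b) If $C$ is $c$-regular, then $\mathbb E(ACA^\top)_{ik}\to c$ and $Q_{ik}\to0$ as $i,k\to\infty$, uniformly in $n$. The case $i=k$ is included.*

*(c) Suppose also that $(i,j,k,l)/n\to(y,y',z,z')$, with $0<y'<y$ and $0<z'<z$. Then*

$$
n^2M^{ik}_{jl}\to\Gamma\cdot\mathbb E\big[\mathsf K_\mu(y,y')\mathsf K_\mu(z,z')\big],
$$

*where*

$$
\Gamma=\begin{cases}1&\text{if }y'\ne z'\text{ and }y-y'\ne z-z',\\ \Gamma_2(c)&\text{if }j=l\text{ and }y\ne z,\\ \Gamma_1(c)&\text{if }j=l\text{ and }i=k.\end{cases}
$$

*Proof.* Condition on $\mu$. Let $A^0$ be the attention matrix with $s=0$, so that $e^{-\bar\mu}\le iA^0_{ij}\le e^{\bar\mu}$ for $j\le i$. Put $\hat s_{ij}=s_{ij}-\sum_lA^0_{il}s_{il}$. Then

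$$
A_{ij}=A^0_{ij}e^{\hat s_{ij}}/Z_i,\qquad Z_i=\sum_lA^0_{il}e^{\hat s_{il}}\ge1,
$$

by Jensen's inequality. Since $\operatorname{Var}\hat s_{ij}\le4\beta^2$, every moment of $iA_{ij}$ is bounded. This proves (a).

Now let $C$ be $c$-regular. By (a), any bounded set of keys has vanishing weight in a long row. Hence $\mathbb E(ACA^\top)_{ik}\to c$. Likewise,

$$
V^{ik}_{jl}-(C_{jl}-c)\to0\quad\text{in }L^2
$$

as $j,l\to\infty$. Averaging over $j$ and $l$ gives $Q_{ik}\to0$, which proves (b).

The same averaging, together with $R\to R_\infty$, gives

$$
\operatorname{Cov}(\hat s_{ij},\hat s_{kl})=\beta^2C_{ik}\big(C_{jl}R^{ik}_{jl}-cR_\infty\big)+o(1)\qquad(j,l\to\infty). \tag{10}
$$

Within a row, the variances tend to $\sigma^2=\beta^2(1-cR_\infty)$, and covariances between distant keys tend to $0$. Thus $\mathbb EZ_i\to e^{\sigma^2/2}$ and $\mathbb EZ_i^2\to e^{\sigma^2}$, so $Z_i\to e^{\sigma^2/2}$ in $L^2$.

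By uniform integrability, $\mathbb E[A_{ij}A_{kl}]/(A^0_{ij}A^0_{kl})$ tends to the exponential of the limit in (10). In the three cases of (c), that limit is

$$
0,\qquad\beta^2R_\infty c(1-c),\qquad\beta^2(1-cR_\infty).
$$

In the same cases, $\beta^2R^{ik}_{jl}C_{ik}V^{ik}_{jl}$ tends to

$$
0,\qquad\beta^2R_\infty c(1-c),\qquad\beta^2(1-c).
$$

Finally, $nA^0_{ij}\to\mathsf K_\mu(y,y')$. Integrating over $\mu$ proves (c). ∎

*Proof of Theorem 4.1.* By Lemma A.2(b) and induction, the correlations after each sublayer are regular. Their limits, and those of $\Sigma_{ii}$ as $i\to\infty$, follow (2).

**A priori bound.** By causality, $\Delta^{(p)}_{ik}=0$ unless $i,k\ge p$. For $i\ge p$, put $u_t(i)=(1+\log(i/p))^t/i$. Then $i^{-1}\sum_{j=p}^iu_t(j)\le u_{t+1}(i)$. Lemma A.2(a) and induction give

$$
|\Delta^{(p)}_{ik}(t)|\le L_t\big(\mathbf 1_{\{i=k=p\}}+u_t(i)u_t(k)\big), \tag{11}
$$

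with $L_t$ independent of $p$ and $n$.

**Limiting recursion.** Let $p/n\to x\in(0,1)$. We claim that after each sublayer there are $D$, $F$ and $G$ with

$$
\Delta_{pp}\to D,\qquad n^2\Delta_{ik}\to F(y,z),\qquad n^2\Delta_{ii}\to G(y),
$$

whenever $i/n\to y$ and $k/n\to z$ for distinct $y,z\in(x,1]$. Initially $D=1$ and $F=G=0$.

Consider (7) at layer $t$. The term with $Q$ is negligible by Lemma A.2(b), and $D$ is unchanged. In the sum over $(j,l)$, treat $(p,p)$ separately. By (11), every other term is $O(n^{-4})$. Lemma A.2(c) and dominated convergence then give

$$
\begin{aligned}
F(y,z)&\leftarrow F(y,z)+h_t\big[\Gamma_2(c_{t-1})\,D\,S_1(y,z)+(\mathcal KF)(y,z)\big],\\
G(y)&\leftarrow G(y)+h_t\big[\Gamma_1(c_{t-1})\,D\,S_1(y,y)+(\mathcal KF)(y,y)\big].
\end{aligned}
$$

Here $S_1(y,z)=\mathbb E[\mathsf K_\mu(y,x)\mathsf K_\mu(z,x)]$ and

$$
(\mathcal KF)(y,z)=\mathbb E\int_x^y\!\!\int_x^z\mathsf K_\mu(y,y')\mathsf K_\mu(z,z')F(y',z')\,dz'\,dy'.
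$$

The MLP update (8) multiplies $D$ and $G$ by $1+m\chi/\tilde q_t$. It multiplies $F$ by $1+m\kappa'(\tilde c_t)/\tilde q_t$. This proves the claim.

**Solution.** Put $S_r=\mathcal K^{r-1}S_1$, so that $S_r(1,1)=\Psi_r(x)$. After layer $t$,

$$
F/D=\sum_{r\ge1}v_r(t)S_r,\qquad G(y)/D=\sum_{r\ge1}w_r(t)S_r(y,y).
$$

The coefficients start from zero. With the convention $v_0(t)=\Gamma_2(c_t)$, they satisfy

$$
\begin{aligned}
v_r(t)&=\rho_t\big(v_r(t-1)+h_tv_{r-1}(t-1)\big)&&(r\ge1),\\
w_r(t)&=w_r(t-1)+h_tv_{r-1}(t-1)&&(r\ge2),\\
w_1(t)&=w_1(t-1)+h_t\Gamma_1(c_{t-1}).
\end{aligned}\tag{12}
$$

Unrolling (12) gives (3).

The argument for $\Delta_{pp}$ also applies to $p=n$ and gives $\Delta^{(n)}_{nn}(T)\to D$, with the same $D$. This proves the pointwise limit. For $p=\lceil nx\rceil<n$, (11) bounds $n(\Delta^{(p)}_{nn}(T))^{1/2}$ by the integrable function $L(1+\log(1/x))^T$. Weak convergence follows. ∎

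For $x\le y$ we have $e^{-\bar\mu y}/y\le\mathsf K_\mu(y,x)\le e^{\bar\mu y}/y$. Define

$$
\ell_\pm(x)=\int_x^1e^{\pm\bar\mu y}\frac{dy}y=\log(1/x)+O(1).
$$

Integrating over the ordered intermediate positions gives, for all $r\ge1$,

$$
e^{-2\bar\mu}\frac{\ell_-(x)^{2(r-1)}}{(r-1)!^2}\le\Psi_r(x)\le e^{2\bar\mu}\frac{\ell_+(x)^{2(r-1)}}{(r-1)!^2}. \tag{13}
$$

*Proof of Corollary 4.2.* Since $w_2(T)>0$, (13) shows that $\Phi_T$ diverges at $0$. It also shows that the terms with $r\ge2$ are $O((1-x)^2)$ near $1$. The remaining term is a positive multiple of

$$
\Psi_1(x)=\mathbb E\Big[\frac{\mu^2e^{2\mu x}}{(e^\mu-1)^2}\Big],
$$

whose derivative is positive unless $\nu=\delta_0$. Since $\Phi_T$ is continuous on $(0,1]$, its minimum is then interior. ∎

### A.3 Proofs of Theorems 5.1 and 5.2 and Corollary 5.3 (infinite-depth case)

**Lemma A.3 (Relaxation).** *Let $z_t=(1-h_tu_t)z_{t-1}+h_ty_t$, where $0<h_t\to0$, $\sum h_t=\infty$, $u_t\to u$ and $y_t\to y$. If $u>0$, then $z_t\to y/u$. If $u=0$, $y>0$ and $z_t\ge0$, then $z_t\to\infty$.*

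*Proof.* For $u>0$ and large $t$,

$$
|z_t-y/u|\le(1-h_tu/2)\,|z_{t-1}-y/u|+o(h_t),
$$

and $\sum h_t=\infty$ forces convergence. For $u=0$, comparison with any constant $u_t=\delta>0$ gives $\liminf z_t\ge y/\delta$. ∎

Put $\epsilon=a/m$ and, for $c\in(0,1)$,

$$
\Lambda(c)=\frac{c-\kappa(c)}{c(1-c)}=-\frac{\kappa_0}c+\sum_{r\ge2}\kappa_r(1+c+\dots+c^{r-2}).
$$

This function is constant or strictly increasing. It extends continuously to $\Lambda(1)=\chi-1$.

**Lemma A.4 (Limiting correlation).** *The sequences $c_t$ and $\tilde c_t$ converge to a common limit $\bar c$. If $c_0>0$ and $\Lambda\not\equiv\epsilon$, then*

$$
\bar c=\sup\big(\{0\}\cup\{c\in(0,1):\Lambda(c)<\epsilon\}\big).
$$

*Proof.* By (2), $q_t\asymp t$ and

$$
\tilde c_t-c_{t-1}=\frac{ac_{t-1}(1-c_{t-1})}{\tilde q_t},\qquad c_t-\tilde c_t=\frac{m(\kappa(\tilde c_t)-\tilde c_t)}{q_t}. \tag{14}
$$

Hence $c_t-c_{t-1}=\psi(c_{t-1})/q_t+O(t^{-2})$, where $\psi$ is the Lipschitz function

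$$
\psi(c)=ac(1-c)+m(\kappa(c)-c)=mc(1-c)\big(\epsilon-\Lambda(c)\big).
$$

If $\psi\equiv0$, the increments are summable. Otherwise $\psi$ has at most one zero in $(0,1)$. Near any point where $\psi\ne0$, the increments eventually have a fixed sign, so that point cannot be crossed infinitely often in both directions. Thus $c_t$ converges. Since $\sum1/q_t=\infty$, its limit is a zero of $\psi$.

If $c_0>0$, then $c_t\in(0,1)$ for all $t$. Suppose $\Lambda(0+)<\epsilon$ and $c_t\to0$. Then (14) gives $c_t/c_{t-1}>1$ for large $t$, a contradiction. Suppose $\Lambda(1)>\epsilon$ and $c_t\to1$. Then (14) gives $(1-c_t)/(1-c_{t-1})>1$ for large $t$, again a contradiction. The only remaining zero is the stated one. ∎

*Proof of Theorem 5.1.* Let $\tau_T=\sum_{t\le T}h_t\asymp\log T$. By Lemma A.4,

$$
\frac{1-\rho_t}{h_t}\to\frac{m(\chi-\kappa'(\bar c))}a=\theta^{-2}. \tag{15}
$$

**Finite $\theta$.** Apply Lemma A.3 to (12), inductively in $r$. It gives $v_r(t)\to\Gamma_2(\bar c)\theta^{2r}$. Therefore

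$$
\frac{w_1(T)}{\tau_T}\to\Gamma_1(\bar c),\qquad\frac{w_r(T)}{\tau_T}\to\Gamma_2(\bar c)\,\theta^{2(r-1)}\quad(r\ge2).
$$

Fix $\vartheta>\theta$. By (15), $\rho_t(1+h_t\vartheta^{-2})\le1$ for all $t$ beyond some $t_0$. Only finitely many $v_r(t)$ with $t\le t_0$ are nonzero, and $v_0$ is bounded. Choose $L$ so that $v_r(t)\le L\vartheta^{2r}$ for $t\le t_0$, and $v_0\le L$ throughout. Recursion (12) preserves this bound for all later $t$. Hence

$$
w_r(T)\le L\tau_T\vartheta^{2(r-1)}\qquad\text{for all }r\text{ and }T.
$$

Recall that $I_0(2z)=\sum_{r\ge0}z^{2r}/r!^2\asymp e^{2z}/\sqrt{1+z}$ for $z\ge0$. Using (13), we obtain

$$
\frac{\Phi_T(x)}{\Gamma_2(\bar c)\tau_T}\to\Phi(x),\qquad\frac{\Phi_T(x)}{\tau_T}\le Lx^{-2\vartheta},\qquad\Phi(x)\asymp\frac{x^{-2\theta}}{\sqrt{1+\log(1/x)}}. \tag{16}
$$

If $\theta<1$, take $\vartheta<1$. By dominated convergence, $\sqrt{\Phi_T/(\Gamma_2(\bar c)\tau_T)}\to\sqrt\Phi$ in $L^1(0,1)$. On this scale the atom has weight $(\Gamma_2(\bar c)\tau_T)^{-1/2}$. This proves (i).

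If $1\le\theta<\infty$, then $\int_0^1\sqrt\Phi=\infty$, including at $\theta=1$. By Fatou's lemma, $\int_0^1\sqrt{\Phi_T/\tau_T}\to\infty$. By (16), the integral over $[\delta,1]$ stays bounded. This proves (ii) for finite $\theta$.

**Infinite $\theta$.** Lemma A.3 gives $v_1(t)/v_0(t)\to\infty$. For $r\ge2$ and large $t$, the ratio $z_t=v_r(t)/v_{r-1}(t)$ satisfies

$$
z_t=\frac{z_{t-1}+h_t}{1+h_t\,v_{r-2}(t-1)/v_{r-1}(t-1)} .
$$

By induction and Lemma A.3, it also tends to infinity. The Stolz–Cesàro theorem then gives $w_{r+1}(T)/w_r(T)\to\infty$ for every $r\ge1$.

Put

$$
E_T(\ell)=\sum_rw_r(T)\frac{\ell^{2(r-1)}}{(r-1)!^2}.
$$

For fixed $\ell>0$, each fixed term is a vanishing fraction of this sum. Hence $E_T(2\ell)/E_T(\ell)\to\infty$.

Given $\delta\in(0,1)$, take $\ell=\ell_+(\delta)$ and choose $\delta'>0$ with $\ell_-(\delta')\ge2\ell$. By (13),

$$
\pi_T([\delta,1])\le\frac{1+e^{\bar\mu}\sqrt{E_T(\ell)}}{\delta'e^{-\bar\mu}\sqrt{E_T(2\ell)}}\to0 .\qquad∎
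$$

*Proof of Theorem 5.2.* By (13), the series for $\Phi$ converges locally uniformly on $(0,1]$, and its terms with $r\ge2$ sum to $O((1-x)^2)$ near $1$. The first assertions follow from (5) and the proof of Corollary 4.2.

For $\nu=\delta_\mu$, put $u(x)=(e^{\mu x}-1)/(e^\mu-1)$ and $\ell(x)=-\log u(x)$. Then $\mathsf K_\mu(y,x)=u'(x)/u(y)$, so

$$
\mathsf K_\mu^r(1,x)=u'(x)\frac{\ell(x)^{r-1}}{(r-1)!}.
$$

Summing the squares gives $\Phi=u'^2\big(\omega+I_0(2\theta\ell)\big)$, which is (6).

The function $\omega+I_0(z)=\omega+\pi^{-1}\int_0^\pi e^{z\cos\alpha}d\alpha$ is a positive mixture of exponentials. Its logarithm is therefore convex, and it is strictly increasing for $z\ge0$. The function $\ell$ is strictly convex and $\log u'$ is affine. Hence $\log\Phi$ is strictly convex. ∎

*Proof of Corollary 5.3.* By Lemma A.4, $\bar c$ is nondecreasing in $\epsilon$. Hence so is $\theta^2=\epsilon/(\chi-\kappa'(\bar c))$. Let $\epsilon_c$ be the supremum of the ratios with $\theta<1$, or $0$ if there are none. Lemma A.4 determines $\theta$ from $f$ and $\epsilon$ for all but at most one $\epsilon$, so $\epsilon_c$ depends only on $f$.

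For $\epsilon>\chi-1$ we have $\bar c=1$ and $\theta=\infty$. So $\epsilon_c$ is finite, and it vanishes when $\chi\le1$. If $\chi>1$, then $\kappa'$ is strictly increasing and $\bar c<1$ for $\epsilon<\chi-1$. Hence $\theta\to0$ as $\epsilon\to0$, and $\epsilon_c>0$.

ReLU has $\chi=1$. GELU and SiLU, at any input scale, are multiples of $z\sigma(z)$ for a smooth symmetric distribution function $\sigma$. Gaussian integration by parts gives

$$
\mathbb E\big[\big(\sigma(Z)+Z\sigma'(Z)\big)^2\big]-\mathbb E[Z^2\sigma(Z)^2]=\mathbb E[Z^2\sigma'(Z)^2]>0,
$$

so $\chi>1$. Gating multiplies $\kappa(c)$ by $c$ and adds $1$ to $\chi$. In particular, SwiGLU, GeGLU and ReGLU have $\chi\ge2$.

For gated $f$ we have $\kappa_0=0$ and $\Lambda(0+)=1-\kappa_1$. If $\epsilon<1-\kappa_1$, then $\bar c=0$ and

$$
\theta^2=\frac{\epsilon}{\chi-\kappa_1}\le\frac{\epsilon}{2(1-\kappa_1)}<\frac12 .
$$

Thus $\epsilon_c\ge1-\kappa_1$. For $f=z_1z_2$ we have $\kappa(c)=c^2$, so $1-\kappa_1=\chi-1=1$ and $\epsilon_c=1$.

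For the three GLU activations, $\varphi$ is a multiple of $z/2+e(z)$, with $e$ even and $0\le e(z)\le|z|/2$. Since $\mathbb Ee(Z)\le(2\pi)^{-1/2}$,

$$
\kappa_1=\frac{(\mathbb Ee)^2}{1/4+\mathbb Ee^2}\le\frac{(\mathbb Ee)^2}{1/4+(\mathbb Ee)^2}\le\frac2{\pi+2}.\qquad∎
$$

### A.4 Proof of Proposition 5.4 (rollout)

Let $\bar q_t=q_0+(a+m)t$. At layer $t$, all entries of $C$ are at least $q_0c_0/\bar q_t$. In the wide limit, therefore,

$$
\|Y_i-X_i\|^2/d\ge aq_0c_0/\bar q_t,\qquad \|X_i\|^2/d\le\|Y_i\|^2/d\le\bar q_t .
$$

This gives $\lambda_t\ge\sqrt{aq_0c_0}/(2\bar q_t)$.

Next, $A_{ij}=A^0_{ij}\big/\sum_lA^0_{il}e^{s_{il}-s_{ij}}$. Jensen's inequality gives $\mathbb EA_{ij}\ge\eta_0/i$ with $\eta_0=e^{-\bar\mu-2\beta^2}$. Hence

$$
\sum_j\mathbb EA_{ij}\,(j-1)\le(1-\eta_0/2)(i-1).
$$

Each rollout layer thus multiplies the mean distance from token $1$ by at most $1-\eta_0\lambda_t/2$. The product of these factors is at most $LT^{-\eta}$. ∎

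### A.5 Proof of Theorem 5.5 (fixed context length)

Let $G_i(t)=\Delta^{(i)}_{ii}(t)$ be the sensitivity of token $i$ to its own input. For the first token, $A_{11}=1$ and $\Sigma_{11}=q_0+(a+m)t$. Therefore

$$
G_1(t)\asymp t^{\gamma_1},\qquad\gamma_1=\frac{a+m\chi}{a+m}.
$$

*Proof of (i).* We show that every later token has a larger growth exponent, and then compare influences on the last token.

**Step 1: correlations become small.** Let $z_t=\max_{i\ne k}\Sigma_{ik}/(q_0+mt)$ after layer $t$. By (9), it bounds all off-diagonal correlations. Attention adds at most $a$ to each entry of $\Sigma$, and $\kappa$ is $\chi$-Lipschitz. So, while $z_{t-1}\le1$,

$$
z_t\le z_{t-1}+\frac m{q_0+mt}\big(\kappa(z_{t-1})-z_{t-1}+L_0a\big),\qquad L_0=\frac1m+\frac\chi{q_0}.
$$

Put $z_*=(1+c_0)/2$. Since $\kappa$ is strictly convex with $\kappa(0)=0$ and $\kappa(1)=1$, there is $\varrho<1$ with $\kappa(z)\le\varrho z$ on $[0,z_*]$.

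If $L_0a\le(1-\varrho)z_*$, induction gives $z_t\le z_*$. Lemma A.3 then gives $\limsup z_t\le L_0a/(1-\varrho)$. Thus, at all sufficiently deep sublayers, the off-diagonal correlations are $O(a)$, with a constant independent of $n$.

**Step 2: later tokens grow faster.** Put

$$
\alpha_i=\mathbb EA_{ii}^2+Q_{ii},\qquad b_i=\mathbb E(ACA^\top)_{ii}\le1.
$$

The Schur product theorem gives $Q_{ii}\ge0$, and clearly $V^{ii}_{ii}\ge0$. So attention multiplies $G_i$ by at least $1+a\alpha_i/\Sigma_{ii}$, and the MLP multiplies it by $1+m\chi/\Sigma_{ii}$. A layer increases $\Sigma_{ii}$ by $ab_i+m$.

We claim that for small $a$ and each $i\ge2$ there are constants $\alpha\ge0$ and $b\le1$ such that eventually $\alpha_i\ge\alpha$ and $b_i\le b$, with

$$
\alpha+1-2b\ge\delta. \tag{17}
$$

Here $\delta>0$ and the required smallness of $a$ are independent of $i$ and $n$.

By Step 1 and Lemma A.2(a), $b_i\le O(a)+L/i$. For $i$ beyond a fixed $i_0$, we may take $\alpha=0$ and $b=1/4$.

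For $2\le i\le i_0$, first take $C=I$ and fix the slope. The scores in row $i$ are independent $N(0,\beta^2)$ variables, and $\partial A_i/\partial s_{ij}=A_{ij}(e_j-A_i)$. The Gaussian Poincaré inequality gives

$$
Q_{ii}=\beta^2\sum_j\mathbb E\|\partial A_i/\partial s_{ij}\|^2\ge b_i-\|\mathbb EA_i\|^2 .
$$

Exchanging two scores shows that $\mathbb EA_{ij}\le\mathbb EA_{ii}$, because key $i$ has the largest bias. Hence $\|\mathbb EA_i\|^2\le\mathbb EA_{ii}$. Using $1-b_i=\sum_j\mathbb E[A_{ij}(1-A_{ij})]$, we obtain

$$
\alpha_i+1-2b_i\ \ge\ \mathbb EA_{ii}^2+(1-b_i)-\mathbb EA_{ii}\ \ge\ \mathbb E[A_{i1}(1-A_{i1})]>0 .
$$

These quantities are continuous in the leading $i\times i$ block of $C$ and in the slope $\mu/n\in[0,\bar\mu]$. Compactness and Step 1 prove (17).

It follows that $G_i(t)\ge t^{\gamma}/L$ with $\gamma=(a\alpha+m\chi)/(ab+m)$. Since $\chi\ge2$,

$$
(ab+m)(a+m)(\gamma-\gamma_1)=am\big(\alpha-1+\chi(1-b)\big)+a^2(\alpha-b)\ge am\delta-a^2 .
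$$

This is positive for $a<m\delta$, which completes the choice of $a_0$. From now on, fix $n$ and allow constants to depend on it. There is $\gamma_*>\gamma_1$ such that $G_i(t)\ge t^{\gamma_*}/L$ for all $i\ge2$ and $t\ge1$.

**Step 3: a random-matrix representation.** Each update of $\Delta$ can be written as

$$
\Delta\mapsto\mathbb E\big[(I+\Xi)\Delta(I+\Xi)^\top\big]
$$

for a centered Gaussian lower-triangular matrix $\Xi$. For attention and the MLP, respectively, take $\mathbb E\Xi_{ij}\Xi_{kl}$ to be

$$
\frac{a\,(M^{ik}_{jl}+Q_{ik}\delta_{ij}\delta_{kl})}{\sqrt{\Sigma_{jj}\Sigma_{ll}}}\qquad\text{and}\qquad\frac{m\,\kappa'(C_{ik})\,\delta_{ij}\delta_{kl}}{\sqrt{\Sigma_{jj}\Sigma_{ll}}} .
$$

These are valid covariances by the Schur product theorem, and they are $O(1/t)$ at layer $t$. In particular, the updates preserve the positive semidefinite order and have positive semidefinite increments.

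Let $\mathsf P$ be the projection onto coordinates $2,\dots,n$, and put $\Delta^*=\sum_{p\ge2}\Delta^{(p)}$. Then $\Delta^*(0)=\mathsf P$ and $\Delta^*_{ii}\ge G_i$ for $i\ge2$.

Since $\varphi$ is not a polynomial, $\kappa_r>0$ for arbitrarily large $r$. By Step 1, the entrywise power $C^{\circ(r-1)}$ is eventually at least $I/2$ for one such $r$. Hence the matrix $(\kappa'(C_{ik}))$ is eventually at least $I/L$. By the Schur product theorem, the MLP at layer $t$ then adds at least $t^{\gamma_*-1}\mathsf P/L$ to $\Delta^*$. Summing over layers gives

$$
\Delta^*(t)\succeq t^{\gamma_*}\mathsf P/L\qquad(t\ge1). \tag{18}
$$

**Step 4: comparison at the last token.** Take the matrices $\Xi$ independent, and let $\Pi(t,s)$ be the product of the factors $I+\Xi$ in layers $s+1,\dots,t$. Halving $T$ repeatedly gives depths

$$
0=t_0<t_1=1<\dots<t_N=T,\qquad 2\le t_{r+1}/t_r\le3\quad(r\ge1).
$$

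Split paths according to the block in which they leave token $1$. By triangularity,

$$
\mathsf P\,\Pi(T,0)e_1=\sum_{r=1}^N\Pi(T,t_r)\zeta_r,\qquad\zeta_r=\Pi(t_{r-1},0)_{11}\;\mathsf P\,\Pi(t_r,t_{r-1})e_1 .
$$

Layer $t$ multiplies second moments by at most $1+L/t$. Hence $\mathbb E\|\zeta_r\|^2\le LG_1(t_{r-1})\le Lt_r^{\gamma_1}$. By (18),

$$
\mathbb E[\zeta_r\zeta_r^\top]\preceq L\,t_r^{\gamma_1-\gamma_*}\Delta^*(t_r).
$$

The matrix $\Pi(T,t_r)$ is independent of $\zeta_r$, so the remaining layers preserve this inequality. Minkowski's inequality now gives

$$
\sqrt{\Delta^{(1)}_{nn}(T)}\le L\sum_{r=1}^Nt_r^{(\gamma_1-\gamma_*)/2}\sqrt{\Delta^*_{nn}(T)}\le L\sum_{p\ge2}\sqrt{\Delta^{(p)}_{nn}(T)},
$$

because $t_r\ge2^{r-1}$. The constant does not depend on $T$. Therefore $\pi_{n,T}(1)\le L/(L+1)<1$ for all $T$. ∎

*Proof of (ii).* Convexity, analyticity and $\chi\le1$ imply $\kappa(c)>c$ on $[0,1)$. After each sublayer, let $z=\min_{i,k}\Sigma_{ik}/\Sigma_{11}$. Since $\Sigma_{11}$ is the largest diagonal entry, $z$ is a lower bound for all correlations.

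Attention does not decrease $z$. The MLP increases it by at least $m(\kappa(z)-z)/(\Sigma_{11}+m)$. Hence $z\to1$. It follows that $C\to\mathbf 1\mathbf 1^\top$, $\Sigma_{ii}\sim(a+m)t$ and $V^{ik}_{jl}\to0$.

Thus $\Delta(t)=\Delta(t-1)+t^{-1}(\mathcal L+o(1))\Delta(t-1)$, where

$$
\mathcal L\Delta=\frac{a\,\mathbb E[A\Delta A^\top]+m\chi\Delta}{a+m}
$$

and $A$ has its law at $C=\mathbf 1\mathbf 1^\top$.

In this recursion, entry $(i,k)$ depends only on entries $(j,l)$ with $j\le i$ and $l\le k$, and all the limiting coefficients are positive. Its diagonal coefficient is

$$
\frac{a\,\mathbb E[A_{ii}A_{kk}]+m\chi}{a+m},
$$

which is strictly below $\gamma_1$ unless $i=k=1$.

Apply Lemma A.3 with $h_t=1/t$ to $\Delta^{(p)}_{ik}(t)/G_1(t)$, inductively in $i+k$. The $(1,1)$ entry equals $1$ for $p=1$ and $0$ otherwise. Hence every limit is positive for $p=1$, and every limit is zero for $p\ge2$. Taking $i=k=n$ gives $\pi_{n,T}(1)\to1$. ∎
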